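\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem*{NPTheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\ereg}{ereg}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ecov}{ecov}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\overline{\mathbb{B}}}
\newcommand{\eps}{\varepsilon}

\title{The essential modulus of metric regularity at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
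The radius theorem of Nguyen and Pham measures how large a Lipschitz perturbation vanishing at infinity must be to destroy metric regularity at infinity. We ask when such a perturbation can \emph{restore} this property, and how small it can make the modulus. For a Lipschitz mapping from a Banach space $X$ to $\R^m$, with $\dim X\ge3$ and $\dim X>m$, we show that the infimum of the attainable moduli equals an explicit essential modulus. The same construction shows that every coarse quotient mapping $X\to\R^m$ lies at bounded distance from a Lipschitz quotient mapping.
\end{abstract}

\maketitle

\section{Introduction}

Metric regularity estimates the distance to the solution set of an equation by its residual; see the monographs \cite{DR,Ioffe}. By the radius theorem of Dontchev, Lewis and Rockafellar \cite{DLR}, in finite dimensions the reciprocal of its modulus measures the perturbation needed to destroy it. Gfrerer and Kruger \cite{GK} proved this for Lipschitz perturbations in Asplund spaces. Here we study the opposite effect of perturbations, in the setting at infinity of \cite{KPNN,NP}.

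Let $F\colon X\rightrightarrows Y$ be a set-valued mapping between Banach spaces. Its \emph{Jelonek set} $J(F)$ consists of the limits of sequences $y_k\in F(x_k)$ with $\|x_k\|\to\infty$. Following \cite{NP}, $F$ is \emph{metrically regular at $(\infty,\bar y)$}, where $\bar y\in J(F)$, if for some $\kappa,\gamma,R>0$ and some neighborhood $V$ of $\bar y$,
\[
\dist\big(x,F^{-1}(y)\big)\le\kappa\dist\big(y,F(x)\big)
\]
whenever $\|x\|\ge R$, $y\in V$ and $\dist(y,F(x))<\gamma$. We write $\reg F(\infty,\bar y)$ for the infimum of such $\kappa$.

A mapping $f\colon X\to Y$ is \emph{Lipschitz at infinity} if it is Lipschitz outside some ball, and $\lip f(\infty)$ is the infimum of the corresponding constants. The vector space of those $f$ that are Lipschitz at infinity and tend to $0$ as $\|x\|\to\infty$ is denoted by $\mathscr F$. Nguyen and Pham \cite{NP} proved the following.

\begin{NPTheorem}[radius theorem at infinity]
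If $F$ has closed graph and $\bar y\in J(F)$, then
\[
\inf\{\lip f(\infty)\mid f\in\mathscr F,\ \reg(F+f)(\infty,\bar y)=\infty\}\ \ge\ \frac1{\reg F(\infty,\bar y)},
\]
with equality in finite dimensions.
\end{NPTheorem}

So regularity at infinity can be lost inside the class $F+\mathscr F$, and then regained. This raises a question. \emph{Which failures of metric regularity at infinity can be removed by a perturbation in $\mathscr F$, and what is the best modulus that can be reached?} If one thinks of $\mathscr F$ as the analogue of the compact operators, this asks for the analogue of the essential spectrum. To our knowledge it has not been considered before.

\subsection*{Contributions}
We define the \emph{essential modulus} $\ereg F(\infty,\bar y)$ by allowing the equation to be solved with an error that tends to zero at infinity (Definition~\ref{def:ereg}). Let $X$ be a Banach space, of finite or infinite dimension, such that
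\begin{equation}\label{D}
\dim X\ge3\qquad\text{and}\qquad\dim X>m.\tag{D}
\end{equation}
Our results are the following.
\begin{enumerate}[{\rm (i)}]
\item If $F\colon X\to\R^m$ is Lipschitz at infinity and $\bar y\in J(F)$, then
\[
\inf_{f\in\mathscr F}\reg(F+f)(\infty,\bar y)=\ereg F(\infty,\bar y),
\]
and every larger value of the modulus is attained (Theorem~\ref{main}). In particular, regularity can be restored if and only if the essential modulus is finite.
\item The essential modulus is given by a formula in finite differences of $F$. If $\dim X<\infty$, it is also determined by the ordinary moduli of the limits of the translates of $F$ (Corollary~\ref{limit}).
\item A mapping $X\to\R^m$ that is Lipschitz and metrically regular up to an additive error $\eps$ is $O(\eps)$-close to a Lipschitz, globally metrically regular mapping with almost the same constant of regularity (Theorem~\ref{global}).
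\item Statement (i) fails if the perturbations must be $C^1$. It also fails for polynomials that are not Lipschitz, and for Lipschitz set-valued mappings (Examples~\ref{ex1}--\ref{ex3}).
\end{enumerate}

Lipschitz, globally metrically regular mappings are the Lipschitz quotient mappings of Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite{BJLPS}. The results closest to (iii) that we know are \cite[Proposition~3.4]{BJLPS} and Zhang's \cite[Theorem~3.3]{Zhang}. They turn a uniform or coarse quotient mapping into a Lipschitz quotient mapping between ultrapowers by rescaling and taking a limit, and they do not approximate the given mapping. The flexibility of open mappings in dimension at least three is known from Walsh's topological approximation theorems \cite{Walsh}, which give no Lipschitz estimates, and from Cs\"ornyei's example \cite{Cs} of a Lipschitz quotient mapping $\R^3\to\R^2$ that collapses a plane. Statement (ii) is modelled on the method of limit operators \cite{RRS}. Our proofs do not use these results.

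The perturbation in (i) is, up to a slowly varying scale, of the form $(H+\rho)b$. Here $b$ is a periodic mapping onto the closed unit ball of $\R^m$, and $\rho$ is a large constant. The term $\rho b$ gives regularity except in the outward direction at points where $|b|=1$. At those points we move along the fibers of $b$, which are built to contain nearly straight routes in all directions. The function $H$, a variant of the classical sup-convolution, makes the mapping move outward at the required rate along these routes.

Section~\ref{S2} collects notation and a slope criterion. Section~\ref{S3} proves the main theorem, using the mapping $b$ constructed in Section~\ref{S4}. Consequences and examples follow in Section~\ref{S5}, and open cases in Section~\ref{S6}.

\section{Preliminaries}\label{S2}

\subsection{Notation and definitions}
All Banach spaces are real. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. Open and closed balls are written $\B_r(x)$ and $\cB_r(x)$, and we omit the center $0$ and the radius $1$. We put $a_+:=\max\{a,0\}$, $1/0:=\infty$, $1/\infty:=0$ and $\inf\emptyset:=\infty$.

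None of our quantities at infinity changes when a mapping is modified on a bounded set. A mapping into $\R^m$ that is Lipschitz at infinity may therefore be assumed Lipschitz on $X$, by extending its coordinates.

\subsection{Slopes and covering rates}
The \emph{ascending slope} of a function $u$ on a metric space $(M,d)$ is
\[
|\nabla u|^+(x):=\limsup_{x'\to x,\ x'\ne x}\frac{(u(x')-u(x))_+}{d(x',x)},
\]
and it is $0$ at isolated points. Given a mapping $b$ on $M$, the \emph{fiber slope} $|\nabla u|^+_b(x)$ is the ascending slope at $x$ of the restriction of $u$ to $b^{-1}(b(x))$.

We use Ekeland's principle \cite{Ek} in the following form. If $M$ is complete, $u$ is continuous and bounded above, $x\in M$ and $\alpha>0$, then there is $x'\in M$ with
\begin{equation}\label{ek}
u(x')\ge u(x)+\alpha d(x',x)\qquad\text{and}\qquad|\nabla u|^+(x')\le\alpha .
\end{equation}

\begin{lemma}\label{climb}
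Let $u$ be a Lipschitz function on a closed set $N\subset X$, and let $x\in N$ and $r,\alpha>0$. If $|\nabla u|^+>\alpha$ on $N\cap\B_r(x)$, then $u(x')\ge u(x)+\alpha r$ for some $x'\in N$ with $\|x'-x\|=r$.
\end{lemma}

\begin{proof}
Apply \eqref{ek} on $N\cap\cB_r(x)$. The point obtained cannot lie in $\B_r(x)$.
\end{proof}

For a Lipschitz mapping $G\colon X\to\R^m$ and $r>0$, define the \emph{covering rates}
\begin{align*}
\cov_rG(x)&:=\frac1r\inf_{|\xi|=1}\ \sup_{\|a-x\|\le r}\langle\xi,G(a)-G(x)\rangle,\\
\cov_0G(x)&:=\inf_{|\xi|=1}|\nabla\langle\xi,G\rangle|^+(x).
\end{align*}
The next statement is a form of the well-known slope criterion; see \cite{Ioffe}.

\begin{proposition}[slope criterion]\label{slope}
Let $G\colon X\to\R^m$ be Lipschitz and $\alpha>0$. If $\cov_0G>\alpha$ on the closed ball with center $x$ and radius $|y-G(x)|/\alpha$, then this ball meets $G^{-1}(y)$. Consequently, for $\bar y\in J(G)$ and $\bar x\in X$,
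\begin{align}
\frac1{\reg G(\infty,\bar y)}&=\lim_{\delta\downarrow0}\ \liminf_{\|x\|\to\infty,\ |G(x)-\bar y|<\delta}\cov_0G(x),\label{crit}\\
\frac1{\reg G(\bar x)}&=\lim_{\delta\downarrow0}\ \inf_{\|x-\bar x\|<\delta}\cov_0G(x),\label{critloc}
\end{align}
where $\reg G(\bar x)$ is the usual modulus of metric regularity at $(\bar x,G(\bar x))$.
\end{proposition}

\begin{proof}
Apply \eqref{ek} to $u=-|G-y|$. The point $x'$ lies in the stated ball. If $G(x')\ne y$, then $u$ has the same slope at $x'$ as $\langle\xi,G\rangle$ with $\xi=(y-G(x'))/|y-G(x')|$, which contradicts $\cov_0G(x')>\alpha$. This proves the first assertion and, on taking $\gamma$ and the neighborhoods small, the inequalities $\ge$ in both formulas. For the reverse inequalities, apply the regularity estimate with $y=G(x)+\tau\xi$ and let $\tau\downarrow0$.
\end{proof}

\section{Restoring metric regularity at infinity}\label{S3}

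We first introduce the quantity that perturbations vanishing at infinity cannot improve.

\begin{definition}\label{def:ereg}
Let $F\colon X\rightrightarrows Y$ and $\bar y\in J(F)$. The \emph{essential modulus} $\ereg F(\infty,\bar y)$ is the infimum of all $\kappa>0$ for which there are $\gamma>0$ and a neighborhood $V$ of $\bar y$ with the following property. For every $\eps>0$ there is $R>0$ such that
\begin{equation}\label{ereg}
\dist\big(x,F^{-1}(\B_\eps(y))\big)\le\kappa\dist\big(y,F(x)\big)
\end{equation}
whenever $\|x\|\ge R$, $y\in V$ and $\dist(y,F(x))<\gamma$.
\end{definition}

For $F\colon X\to\R^m$ Lipschitz at infinity we also put
\[
\ecov F(\infty,\bar y):=\lim_{\delta\downarrow0}\ \liminf_{r\downarrow0}\ \liminf_{\|x\|\to\infty,\ |F(x)-\bar y|<\delta}\cov_rF(x).
\]
In \eqref{crit} the increments tend to zero before $x$ tends to infinity. Here the order is reversed.

\begin{theorem}[restoration theorem at infinity]\label{main}
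Assume \eqref{D}. Let $F\colon X\to\R^m$ be Lipschitz at infinity and $\bar y\in J(F)$. Then
\begin{equation}\label{formula}
\inf_{f\in\mathscr F}\reg(F+f)(\infty,\bar y)=\ereg F(\infty,\bar y)=\frac1{\ecov F(\infty,\bar y)},
\end{equation}
and every larger value, including $\infty$, equals $\reg(F+f)(\infty,\bar y)$ for some $f\in\mathscr F$. Moreover, if $0<\kappa<\kappa'$, then a single $f\in\mathscr F$ satisfies $\reg(F+f)(\infty,y)\le\kappa'$ for all $y\in J(F)$ with $\ereg F(\infty,y)\le\kappa$.
\end{theorem}

We divide the proof into four propositions. The first contains the easy inequalities and does not need \eqref{D}.

\begin{proposition}\label{easy}
For $F\colon X\rightrightarrows Y$, $\bar y\in J(F)$ and $f\in\mathscr F$, we have $\ereg F(\infty,\bar y)\le\reg(F+f)(\infty,\bar y)$. If $F\colon X\to\R^m$ is Lipschitz, then $1/\ecov F(\infty,\bar y)\le\ereg F(\infty,\bar y)$.
\end{proposition}

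\begin{proof}
Let $F+f$ be metrically regular at $(\infty,\bar y)$ with data $\kappa,\gamma,V$, and fix $\kappa'>\kappa$ and $\eps>0$. Let $y\in V$ and $\Delta:=\dist(y,F(x))<\gamma/2$. If $\Delta<\eps$, the left side of \eqref{ereg} is zero. Otherwise, for $\|x\|$ beyond a bound independent of $y$,
\[
\dist\big(y,(F+f)(x)\big)\le\Delta+\|f(x)\|<\min\{\gamma,\kappa'\Delta/\kappa\}.
\]
Hence $y-f(x')\in F(x')$ for some $x'$ with $\|x'-x\|<\kappa'\Delta<\kappa'\gamma$. For large $\|x\|$ we have $\|f(x')\|<\eps$, so \eqref{ereg} holds with $\kappa'$.

For the second assertion let $\kappa>\ereg F(\infty,\bar y)$, let $\delta,r>0$ be small, and let $\eps>0$. Suppose that $\|x\|$ is large, $|F(x)-\bar y|<\delta$ and $|\xi|=1$. Taking $y=F(x)+r\xi/\kappa$, we find $a\in\cB_r(x)$ with $|F(a)-y|<\eps$. Thus $\cov_rF(x)\ge1/\kappa-\eps/r$. Since $\eps$ is arbitrary, $\ecov F(\infty,\bar y)\ge1/\kappa$.
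\end{proof}

The next proposition does not involve $F$, and it is the only place where \eqref{D} is used. We prove it in Section~\ref{S4}.

\begin{proposition}[the auxiliary mapping]\label{aux}
Assume \eqref{D} and let $0<\eta<1$. There are $\Lambda\ge1$ and a $\Lambda$-Lipschitz mapping $b\colon X\to\cB\subset\R^m$ with the following properties.
\begin{enumerate}[{\rm (b1)}]
\item For all $x\in X$ and $y\in\cB$ there is $x'\in b^{-1}(y)$ with $\|x'-x\|\le\Lambda|y-b(x)|$.
\item If $|b(x)|=1$ and $\|a-x\|\le1$, then $u(x)\ge1/\Lambda$ for some $u\in\mathcal U_a$.
\end{enumerate}
Here $\mathcal U_a$ is the set of $\Lambda$-Lipschitz functions $u\colon X\to[0,1+\eta]$ that vanish outside $\B_\Lambda(a)$ and satisfy
\[
|\nabla u|^+_b(z)\ge1\quad\text{whenever}\quad|b(z)|=1,\quad u(z)>0,\quad\|z-a\|>\eta .
\]
\end{proposition}

With this mapping we can convert covering at scale $1$ into infinitesimal covering, with an arbitrarily small loss in the rate.

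\begin{proposition}[regularization at a fixed scale]\label{unit}
Assume \eqref{D}, and let $L>0$ and $0<\alpha<\sigma$. There are $C\ge1$ and a rule assigning to each $L$-Lipschitz mapping $G\colon X\to\R^m$ a mapping $P_G\colon X\to\R^m$ such that:
\begin{enumerate}[{\rm (p1)}]
\item $P_G$ is $C$-Lipschitz and $|P_G|\le C$;
\item $|P_G(x)-P_{G'}(x)|\le2\sup_{\|a-x\|\le C}|G(a)-G'(a)|$;
\item if $\cov_1G(x)\ge\sigma$, then $\cov_0(G+P_G)(x)\ge\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\alpha_1\in(\alpha,\sigma)$ and $\eta\in(0,1)$ with
\[
\sigma_0:=\alpha_1(1+\eta)+L\eta<\sigma,
\]
and take $b$ and $\Lambda$ from Proposition~\ref{aux}. Put $\omega(\tau):=\alpha_1\tau-L\Lambda(1-\Lambda\tau)_+$. For $a\in X$ and $u\in\mathcal U_a$ define
\[
H_{a,u}(x):=\big(\langle b(x),G(a)-G(x)\rangle+\omega(u(x))\big)_+\qquad\text{for }x\in\cB_\Lambda(a).
\]
This function vanishes wherever $u$ does, in particular on the boundary of the ball, and we extend it by zero. The functions $H_{a,u}$ are bounded and Lipschitz with constants independent of $a$, $u$ and $G$. The same is therefore true of $H:=\sup_{a,u}H_{a,u}$, and $G_1:=G+Hb$ has a Lipschitz constant $L_1>0$ independent of $G$. Set
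\[
\theta:=\min\Big\{1,\frac{\alpha_1-\alpha}{L_1}\Big\},\qquad\rho:=\frac{2\Lambda(L_1+\alpha)}\theta,\qquad P_G:=(H+\rho)b .
\]
Properties (p1) and (p2) hold for large $C$. To prove (p3), let $\cov_1G(x)\ge\sigma$ and $|\xi|=1$. We must show that $\langle\xi,G_1+\rho b\rangle$ has ascending slope at least $\alpha$ at $x$.

\subsubsection*{Case 1: $|b(x)|=1$ and $|\xi-b(x)|\le\theta$}
Put $\xi_0:=b(x)$ and $N:=b^{-1}(\xi_0)$. By (b2), $H(x)\ge\cov_1G(x)\ge\sigma$.

If $z\in N$ and $H_{a,u}(z)>\sigma_0$, then $u(z)>0$ and $\|z-a\|>\eta$. On $N$, near such a point,
\[
\langle\xi_0,G\rangle+H_{a,u}=\langle\xi_0,G(a)\rangle+\omega\circ u,
\]
so this function has fiber slope at least $\alpha_1$ at $z$.

For small $r>0$ choose $(a,u)$ with $H_{a,u}(x)\ge H(x)-r^2$. The uniform Lipschitz bound gives $H_{a,u}>\sigma_0$ on $\B_r(x)$. We have $\langle\xi_0,G_1\rangle=\langle\xi_0,G\rangle+H$ on $N$, and $H\ge H_{a,u}$. Hence Lemma~\ref{climb}, with rate $\alpha_1-r$, gives $x'\in N$ such that $\|x'-x\|=r$ and
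\[
\langle\xi_0,G_1(x')-G_1(x)\rangle\ge\alpha_1r-2r^2 .
\]
Since $b(x')=b(x)$, the slope in question is at least $\alpha_1-\theta L_1\ge\alpha$.

\subsubsection*{Case 2: $|b(x)|<1$ or $|\xi-b(x)|>\theta$}
Let $w:=\xi$ if $|b(x)|<1$, and $w:=(\xi-b(x))/|\xi-b(x)|$ otherwise. Then $\langle\xi,w\rangle\ge\theta/2$, and $b(x)+\tau w\in\cB$ for small $\tau>0$. By (b1) there is $x'$ with $b(x')=b(x)+\tau w$ and $0<\|x'-x\|\le\Lambda\tau$. From $x$ to $x'$ the function $\langle\xi,G_1+\rho b\rangle$ increases by at least
\[
\rho\tau\theta/2-L_1\|x'-x\|\ge\alpha\|x'-x\|.
\]
Letting $\tau\downarrow0$ finishes the proof.
\end{proof}

We now let the scale tend to zero slowly at infinity.

\begin{proposition}[regularization at infinity]\label{vary}
Assume \eqref{D}, let $F\colon X\to\R^m$ be Lipschitz, and let $0<\alpha<\sigma$. There is $f\in\mathscr F$ such that $\reg(F+f)(\infty,y)\le1/\alpha$ for all $y\in J(F)$ with $\ecov F(\infty,y)>\sigma$.
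\end{proposition}

\begin{proof}
Let $L>0$ be a Lipschitz constant of $F$. Fix $\alpha'\in(\alpha,\sigma)$ and apply Proposition~\ref{unit} to $L,\alpha',\sigma$. For $\nu\ge0$ put
\[
G_\nu(a):=e^\nu\big(F(e^{-\nu}a)-F(0)\big),\qquad f_\nu(x):=e^{-\nu}P_{G_\nu}(e^\nu x).
\]
Then $f_\nu$ is $C$-Lipschitz, $|f_\nu|\le Ce^{-\nu}$, and
\begin{equation}\label{scaled}
\cov_{e^{-\nu}}F(x)\ge\sigma\quad\Longrightarrow\quad\cov_0(F+f_\nu)(x)\ge\alpha'.
\end{equation}
The mapping $\nu\mapsto G_\nu(a)$ is $2L\|a\|$-Lipschitz. By (p1) and (p2), $\nu\mapsto f_\nu(x)$ is locally Lipschitz, and its derivative has norm at most
\begin{equation}\label{dnu}
e^{-\nu}\big(C+Ce^\nu\|x\|+4L(e^\nu\|x\|+C)\big)\le C'(1+\|x\|)
\end{equation}
for a constant $C'$.

We may assume that the set of values $y$ in the statement is nonempty. By the Lindel\"of property it is covered by open balls $V_0,V_1,\ldots$ for which there are $r_i>0$ with
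\[
\liminf_{\|x\|\to\infty,\ F(x)\in V_i}\cov_rF(x)>\sigma\qquad\text{for all }r\in(0,r_i].
\]
The functions $r\mapsto r\cov_rF(x)$ are all $L$-Lipschitz. By compactness in $r$, for each integer $j\ge0$ there is $R_j>0$ such that
\begin{equation}\label{Rj}
\cov_rF(x)\ge\sigma\quad\text{if}\quad i\le j,\ \ F(x)\in V_i,\ \ e^{-j-1}\le r\le r_i,\ \ \|x\|\ge R_j .
\end{equation}
Let $\eps:=(\alpha'-\alpha)/C'$ and define
\[
\nu(x):=\min_{j\ge0}\Big\{j+\eps\Big(\log\frac{1+\|x\|}{1+R_j}\Big)_+\Big\},\qquad f(x):=f_{\nu(x)}(x).
\]
As $\|x\|\to\infty$ we have $\nu(x)\to\infty$, and hence $f(x)\to0$. Since $\nu(x)$ is an $\eps$-Lipschitz function of $\log(1+\|x\|)$, the bound \eqref{dnu} gives
\begin{equation}\label{freeze}
\limsup_{x'\to x}\frac{|f(x')-f_{\nu(x)}(x')|}{\|x'-x\|}\le C'\eps=\alpha'-\alpha .
\end{equation}
So the pointwise Lipschitz constant of $f$ is everywhere at most $C+\alpha'$. Restricting to segments shows that $f$ is Lipschitz. Thus $f\in\mathscr F$.

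Fix $i$, and let $F(x)\in V_i$ with $\|x\|$ large. Choose $j$ with $j<\nu(x)\le j+1$. Then $\|x\|>R_j$, so \eqref{Rj} applies with $r=e^{-\nu(x)}$. By \eqref{scaled} and \eqref{freeze}, $\cov_0(F+f)(x)\ge\alpha$. Since $f$ vanishes at infinity, \eqref{crit} gives the assertion for all $y\in V_i\cap J(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume that $F$ is Lipschitz on $X$. Proposition~\ref{vary} shows that the infimum in \eqref{formula} is at most $1/\ecov F(\infty,\bar y)$. Together with Proposition~\ref{easy}, this proves \eqref{formula}. The last assertion follows from Proposition~\ref{vary} with $1/\kappa'=\alpha<\sigma<1/\kappa$.

It remains to obtain all larger values. Choose $x_k$, $k\ge1$, with $\|x_{k+1}\|>\|x_k\|+5$ and $F(x_k)\to\bar y$, and put
\[
g(x):=\sum_{k\ge1}\min\{1,(2-k\|x-x_k\|)_+\}\,\big(F(x_k)-F(x)\big).
\]
Then $g\in\mathscr F$, and $F+g$ is constant near each $x_k$, so $\reg(F+g)(\infty,\bar y)=\infty$. By \eqref{crit}, the function $f\mapsto1/\reg(F+f)(\infty,\bar y)$ is finite and continuous on every segment of $\mathscr F$. The intermediate value theorem completes the proof.
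\end{proof}

\section{Construction of the auxiliary mapping}\label{S4}

This section proves Proposition~\ref{aux}. We first work in $\R^{d+1}=\R^d\times\R$, where $d\ge2$, with mappings into the cube $Q:=[-1,1]^d$. The last coordinate is called time.

\subsection{Ramps}
Distances measured inside a fiber need not depend continuously on the fiber. We therefore describe routes in the fibers by functions rather than by paths.

\begin{definition}
Equip $\R^{d+1}$ with a metric bi-Lipschitz equivalent to the Euclidean one. Let $\beta\colon\R^{d+1}\to Q$ be Lipschitz, $\Sigma:=\beta^{-1}(\partial Q)$, and $A,B\subset\R^{d+1}$. A \emph{ramp from $A$ to $B$} is a Lipschitz function $u\colon\Sigma\to[0,\infty)$ with bounded support such that
\[
\inf_{A\cap\Sigma}u>0\qquad\text{and}\qquad|\nabla u|^+_\beta\ge1\ \text{ on }\{u>0\}\setminus B .
\]
Its \emph{height} is $\sup u$. We write $A\rightsquigarrow B$ if such a ramp exists.
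\end{definition}

The relation $\rightsquigarrow$ does not depend on the choice of the metric, since $u$ may be multiplied by a constant.

\begin{lemma}\label{rules}
\begin{enumerate}[{\rm (i)}]
\item Ramps from $A$ to $B$ and from $B$ to $B'$, of heights $c$ and $c'$, yield a ramp from $A$ to $B'$ of height at most $c+c'$.
\item If $A\rightsquigarrow B$ and $A'\rightsquigarrow B$, then $A\cup A'\rightsquigarrow B$.
\item If $A\rightsquigarrow B$ and $O$ is a neighborhood in $\partial Q$ of the closure of $\beta(A\cap\Sigma)$, then $A\rightsquigarrow B\cap\beta^{-1}(O)$.
\end{enumerate}
In each case the new ramp vanishes wherever all the given ones do.
\end{lemma}

\begin{proof}
For (i), let $u,u'$ be the ramps, with $u'\ge\theta>0$ on $B\cap\Sigma$. Take
\[
\max\{u,\ u'+c\min\{1,u'/\theta\}\}.
\]
The second function has fiber slope at least $1$ on $\{u'>0\}\setminus B'$, and it exceeds $u$ on $B\cap\Sigma$. This suffices, because the slope of a maximum is at least the slope of any function attaining it at the point. For (ii), take the maximum of the two ramps. For (iii), take $\big(u-M\dist(\beta(\cdot),\beta(A\cap\Sigma))\big)_+$ with $M$ large; the subtracted term is constant on fibers.
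\end{proof}

\subsection{Folding and moving the cube}
Let $\pi\colon\R\to[-1,1]$ be the $4$-periodic function with $\pi(s)=s$ on $[-1,1]$ and $\pi(s)=2-s$ on $[1,3]$. Put $\Pi\zeta:=(\pi(\zeta_1),\ldots,\pi(\zeta_d))$. Then $\Pi$ maps each \emph{cell} $Q+2j$, $j\in\Z^d$, isometrically onto $Q$.

A \emph{motion} is a family $(g_s)_{s\in\R}$ of homeomorphisms of $Q$ such that $g_s(q)$ and $g_s^{-1}(q)$ are Lipschitz in $(q,s)$. In the next two lemmas, ramps refer to the Euclidean metric and to the mapping
\[
\beta(\zeta,s):=g_s(\Pi\zeta),\qquad\text{for which}\qquad\Sigma=\Pi^{-1}(\partial Q)\times\R .
\]

\begin{lemma}\label{drift}
For every motion and every $S>0$ there is $c_1>0$ with the following property. For each bounded $Z\subset\R^d$ and each $s_1\in[-S,S]$ there is a ramp from $Z\times[-S,S]$ to $(Z+\cB_{c_1})\times\{s_1\}$ that vanishes for $|s|\ge S+1$.
\end{lemma}

\begin{proof}
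Choose $c\ge1$ so that all curves $s\mapsto g_s^{-1}(q)$ are $(c-1)$-Lipschitz. Lifting them to a cell, we see that every point lies on a curve $s\mapsto(\zeta(s),s)$ in its fiber, with $\zeta(\cdot)$ being $(c-1)$-Lipschitz. Let $c_1:=2cS+1$ and
\[
u(\zeta,s):=\big(c_1-\dist(\zeta,Z)-c|s-s_1|-c_1(|s|-S)_+\big)_+ .
\]
Then $u\ge1$ on $Z\times[-S,S]$. If $u>0$ and $s\ne s_1$, follow the curve towards time $s_1$. The speed is at most $c$, and $u$ increases at rate at least $1$. Thus $cu$ is the required ramp.
\end{proof}

The point of the next lemma is that $r_1$ does not depend on $Z$.

\begin{lemma}\label{steer}
There are $S>1$, $r_1>0$ and a motion with $g_s=\mathrm{id}$ for $|s|\ge S-1$ that have the following property. For each bounded $Z\subset\R^d$ and each $s_1\in[-S,S]$ there is a ramp from $Z\times[-S,S]$ to $\cB_{r_1}\times\{s_1\}$ that vanishes for $|s|\ge S+1$.
\end{lemma}

\begin{proof}
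\emph{Step 1: the motion.} For $k\ne i$ and $\theta\in\R$ define $T^{ki}_\theta\colon Q\to Q$ as follows. If $\max\{|q_k|,|q_i|\}=\varrho$, move the point $(q_k,q_i)$ counterclockwise along $\partial[-\varrho,\varrho]^2$ through the arc length $\varrho\theta$, and keep the other coordinates. This one-parameter group is a motion.

Let $\mathcal G$ be the group generated by all $T^{ki}_\theta$. It acts transitively on $\partial Q$, since rotations in the planes $(k,l)$ make the coordinates $q_l$, $l\ne k$, zero one after another, with $q_k\ge0$. Put
\[
O_k(\tau):=\{q\in Q\mid q_k=1,\ |q_l|\le\tau\text{ for }l\ne k\}.
\]
For each $i$ fix $k=k(i)\ne i$. By compactness there is a finite set $\mathcal H_i\subset\mathcal G$ such that the sets $h(O_k(1/8))$, $h\in\mathcal H_i$, cover $\partial Q$.

Any two elements of $\mathcal G$ are joined by finitely many paths of the form $\theta\mapsto h\circ T^{jl}_\theta$. Hence there are $S$ and a motion, equal to the identity for $|s|\ge S-1$, such that every pair $(i,h)$ with $h\in\mathcal H_i$ has a time $s_*$, $|s_*|\le S-3$, for which
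\[
g_s=h\circ T^{ki}_{s-s_*}\qquad\text{when }|s-s_*|\le2 .
\]

\emph{Step 2: moving one coordinate.} Fix such $i,k,h,s_*$ and a box $Z=\prod_l[-a_l,a_l]$, $a_l\ge0$. We claim that
\begin{equation}\label{onecoord}
(Z\times\{s_*\})\cap\beta^{-1}\big(h(O_k(1/4))\big)\ \rightsquigarrow\ Z'\times[-S,S],
\end{equation}
where $Z':=\{\zeta\mid\zeta_i=0,\ |\zeta_l|\le a_l+1\text{ for }l\ne i\}$.

For $(\zeta,s)\in\Sigma$ with $|s-s_*|\le2$, write $q:=\Pi\zeta$ and $y:=h^{-1}(\beta(\zeta,s))=T^{ki}_{s-s_*}q$. Define
\begin{align*}
W&:=2(1-q_k)+\dist\big(y,O_k(1/4)\big)+\max_{l\ne i}(|\zeta_l|-a_l)_+,\\
u&:=\big(a_i+1-|\zeta_i|-4(a_i+1)W\big)_+ .
\end{align*}
On the left side of \eqref{onecoord} we have $W=0$ and $u\ge1$.

Where $u>0$ we have $W<1/4$. This gives $q_k>7/8$, $|y_l|<1/2$ for $l\ne k$, and then $y_k=1$ because $y\in\partial Q$. So $(y_k,y_i)$ and $(q_k,q_i)$ both lie on $\partial[-1,1]^2$. If $|s-s_*|=2$, they are separated by an arc of length $2$, which forces $q_k\le1/2$. Hence $u=0$ at both ends of the time interval, and its extension by zero is Lipschitz on $\Sigma$.

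Consider a point with $u>0$. If $q_k<1$, then $|q_i|=1$. Move $\zeta_k$ at unit speed so that $q_k$ increases, and vary $s$ at unit speed so that $y$ stays fixed. Then $W$ decreases at rate at least $1$, and $u$ increases at rate at least $4$.

If $q_k=1$, then $s-s_*=y_i-q_i$. If also $\zeta_i\ne0$, move $\zeta_i$ towards $0$ at unit speed and keep $s=s_*+y_i-\pi(\zeta_i)$. Then $y$ and $W$ stay fixed, and $u$ increases at rate $1$.

Both curves lie in the fiber and have speed $\sqrt2$. The remaining points with $u>0$ lie in $Z'\times[-S,S]$. Thus $\sqrt2\,u$ is a ramp, and \eqref{onecoord} holds.

\emph{Step 3: all coordinates.} Let $c_1$ be given by Lemma~\ref{drift}. Fix $i$, and cover $(Z\times[-S,S])\cap\Sigma$ by its parts over the sets $h(O_k(1/8))$, $h\in\mathcal H_i$. To each part apply Lemma~\ref{drift} with target time $s_*$, then Lemma~\ref{rules}(iii), and then \eqref{onecoord} for the box with half-sides $a_l+c_1$. By Lemma~\ref{rules}(i),(ii),
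\[
Z\times[-S,S]\rightsquigarrow Z''\times[-S,S],
\]
where the box $Z''$ has $i$th half-side $0$ and other half-sides $a_l+c_1+1$. Doing this for $i=1,\ldots,d$ leads from any box to one whose half-sides are at most $d(c_1+1)$. A last application of Lemma~\ref{drift} finishes the proof. All ramps used vanish for $|s|\ge S+1$.
\end{proof}

\subsection{Straightening the routes}
To obtain a sharp constant, we contract the space towards finitely many periodic families of lines. This makes the routes near those lines almost straight.

\begin{lemma}\label{lanes}
Let $\mathcal V\subset\mathbb Q^d$ be finite and nonempty, and let $\eps>0$. For $v\in\mathcal V$ let $\|\cdot\|_v$ be the norm on $\R^{d+1}$ with closed unit ball $[-1,1]\cdot(v,1)+\cB_\eps$. There are $C>0$ and a Lipschitz mapping $\beta\colon\R^{d+1}\to Q$, periodic under a lattice with compact fundamental box $K$, such that:
\begin{enumerate}[{\rm (i)}]
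\item $\dist(p,\beta^{-1}(y))\le C|y-\beta(p)|$ for all $p\in\R^{d+1}$ and $y\in Q$;
\item for all $v\in\mathcal V$ and $n\in\Z$ there is a ramp, for the metric of $\|\cdot\|_v$, from $K$ to the Euclidean ball $\cB_C(n(v,1))$, of height at most $(1+\eps)|n|+C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: constants.} Take $(g_s)$, $S$ and $r_1$ from Lemma~\ref{steer}. Put $v_0:=\max_{v\in\mathcal V}|v|$ and $r_0:=r_1+1+v_0+4\sqrt d$. That lemma gives ramps $u_\pm$ from $\cB_{r_0}\times[-S,S]$ to $\cB_{r_1}\times\{\pm S\}$. Their supports lie in $\B_{r_2}\times[-S-1,S+1]$ for some $r_2>r_0$. Put $r:=r_2+v_0+2\sqrt d$ and choose $\delta>0$ with
\begin{equation}\label{delta}
\delta(S+1)\le\tfrac14,\qquad\delta v_0\le\eps,\qquad\delta(v_0+2)\sup u_\pm\le\eps^2 .
\end{equation}

For distinct $v,v'\in\mathcal V$, the set $\R(v-v')+\Z^d$ is closed and has measure zero, because $v-v'$ is rational and $d\ge2$. Choose points $o_v\in\R^d$ so that each difference $o_v-o_{v'}$ lies outside the corresponding set. Let $N\in4\mathbb N$ be large and put $c_v(t):=No_v+tv$. Then, for every $t$, the \emph{centers}
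\[
c_v(t)+Nj\qquad(v\in\mathcal V,\ j\in\Z^d)
\]
are at mutual distances greater than $4r$.

\emph{Step 2: the mapping.} Let $\lambda$ be a radial bi-Lipschitz homeomorphism of $\R^d$ with $\lambda(\zeta)=\delta\zeta$ for $|\zeta|\le r$ and $\lambda(\zeta)=\zeta$ for $|\zeta|\ge2r$. Define
\[
\Psi(\zeta,t):=\big(c+\lambda(\zeta-c),\,t\big)
\]
if $\zeta$ is within $2r$ of a center $c$ at time $t$, and $\Psi(\zeta,t):=(\zeta,t)$ otherwise. This mapping is Lipschitz, and its inverse has the same form with $\lambda^{-1}$. Define also
\[
\hat\beta(\zeta,t):=g_{(t-n)/\delta}(\Pi\zeta)\quad\text{for }n\in\Z,\ |t-n|\le\tfrac12,\qquad\beta:=\hat\beta\circ\Psi^{-1}.
\]
The mapping $\hat\beta$ comes from a $1$-periodic motion. Hence $\beta$ is Lipschitz. It is periodic under $N\Z^d\times N'\Z$, where $N'$ is a positive integer with $N'\mathcal V\subset N\Z^d$. Property (i) holds for $\hat\beta$, by moving inside one cell at a fixed time. It therefore holds for $\beta$.

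\emph{Step 3: one unit of time.} Fix $v\in\mathcal V$. We construct ramps for $\hat\beta$ and the metric $\|\Psi(p)-\Psi(p')\|_v$; composition with $\Psi^{-1}$ turns them into ramps for $\beta$ and $\|\cdot\|_v$.

Choose $z_n\in4\Z^d$ with $|z_n-c_v(n)|\le2\sqrt d$. On $\B_{r_2}(z_n)\times(n-1,n+1)$ we have $|\zeta-c_v(t)|\le r$. So $\Psi$ is affine there, with increments
\begin{equation}\label{affine}
\Delta\Psi=\Delta t\,\big((1-\delta)v,1\big)+(\delta\,\Delta\zeta,0).
\end{equation}
Put
\[
B_n:=\cB_{r_1}(z_n)\times\{n+\delta S\},\qquad A_n:=\cB_{r_1+1}(z_n)\times\{n+1-\delta S\}.
\]

On the time interval $I:=[n+\delta(S-1),\,n+1-\delta(S-1)]$ we have $\hat\beta(\zeta,t)=\Pi\zeta$. Let $\varphi$ be the continuous function that vanishes outside $I$, has derivative $1$ from the left end of $I$ to $n+1-\delta S$, and is affine on the rest of $I$. Then $0\le\varphi\le1$, and its derivative on the last piece is at most $-1$. Over $I$, the segments $\zeta=\mathrm{const}$ lie in fibers. By \eqref{affine} and \eqref{delta}, those with $|\zeta-z_n|<r_2$ have speed at most $1$ in our metric. Therefore
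\[
\big(\varphi(t)-(|\zeta-z_n|-r_1)_+\big)_+
\]
is a ramp from $B_n$ to $A_n$ of height at most $1$.

Next, $\cB_{r_1+1}(z_n)\subset\cB_{r_0}(z_{n+1})$. With $s=(t-n-1)/\delta$, formula \eqref{affine} for $n+1$ gives $\|\Delta\Psi\|_v\le\eps^{-1}\delta(v_0+2)|(\Delta\zeta,\Delta s)|$. Therefore
\[
\eps^{-1}\delta(v_0+2)\,u_+(\zeta-z_{n+1},s)
\]
is a ramp from $A_n$ to $B_{n+1}$, and its height is at most $\eps$. By Lemma~\ref{rules}(i), for $n\ge1$ there is a ramp from $B_0$ to $B_n$ of height at most $(1+\eps)n$.

\emph{Step 4: conclusion.} Lemma~\ref{drift}, applied to the periodic motion, gives a ramp from $\Psi^{-1}(K)$ to a bounded subset of $\R^d\times\{0\}$. Lemma~\ref{steer}, translated by $z_0$ and rescaled in time, gives a ramp from that subset to $B_0$. The heights of these two ramps do not depend on $n$. The set $\Psi(B_n)$ stays within a bounded distance of $n(v,1)$. This proves (ii) for $n\ge0$. For $n<0$ reverse the direction of time and use $u_-$.
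\end{proof}

\begin{proof}[Proof of Proposition~\ref{aux}]
Let $d:=\max\{m,2\}$. By \eqref{D} we can write $X=\R^{d+1}\oplus X'$ with $X'$ closed, possibly zero. Points of $X$ are written $(p,x')=(z,t,x')$. Fix $c\ge1$ with
\[
\|(p,0)\|\le c|p|\qquad\text{and}\qquad\max\{|p|,\|x'\|\}\le c\|(p,x')\|.
\]
Let $c':=4c^2/\eta$. Choose a finite set $\mathcal V\subset\mathbb Q^d$ that is $\eta/(4c^2)$-dense in $\cB_{c'}$, and $\eps>0$ with
\begin{equation}\label{epschoice}
(1+\eps)\big(1+\eta/2+\eps c(c+c')\big)<1+\eta .
\end{equation}
Take $\beta$, $K$, $C$ and the ramps from Lemma~\ref{lanes}.

If $m\ge2$, let $\chi\colon Q\to\cB$ be the radial bi-Lipschitz homeomorphism. If $m=1$, let $\chi$ be the first coordinate. Put $b_0(p,x'):=\chi(\beta(p))$. This mapping is Lipschitz and satisfies (b1) with some constant. Moreover $\{|b_0|=1\}\subset\Sigma\times X'$, and $b_0$ is constant on each set $\beta^{-1}(y)\times X'$. We show that $b(x):=b_0(Dx)$ works for large $D$.

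Let $|b_0(x)|=1$ and $a=x+Dh$, where $h=(z_h,t_h,h')$ and $\|h\|\le1$. Choose $\tau$ with
\[
|\tau-t_h|\le\frac\eta{4c}\le|\tau|\le c,
\]
and choose $v\in\mathcal V$ within $\eta/(4c^2)$ of $z_h/\tau$. Put $v':=h'/\tau$ and $w:=(v,1,v')$. Then $\|v'\|\le c'$ and $\|h-\tau w\|\le\eta/2$.

The linear mapping $\iota(z,t):=(z,t,tv')$ satisfies $\|\iota p\|\le(c+c')|p|$ and $\iota(v,1)=w$. Consequently
\begin{equation}\label{iota}
\|\iota p\|\le\ell\|p\|_v,\qquad\text{where }\ \ell:=\|w\|+\eps(c+c').
\end{equation}
The number $\ell$ lies between positive bounds independent of $x$, $h$ and $D$. The mapping $b_0$ is invariant under the lattice and under $X'$, so after translating $x$ and $a$ we may assume that $x\in\iota(K)$.

Let $n:=\lfloor\tau D\rfloor$, let $u$ be the ramp of Lemma~\ref{lanes}(ii) for $v$ and $n$, and define on $\Sigma\times X'$
\[
\tilde u(z,t,x'):=\big(\ell\,u(z,t)-\|x'-tv'\|\big)_+ .
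\]
Then $\tilde u(x)>0$. By \eqref{epschoice}, for $D$ beyond a bound independent of $x$ and $h$,
\[
\tilde u\le\ell\big((1+\eps)(|\tau|D+1)+C\big)\le(1+\eta)D .
\]

Consider a point where $\tilde u>0$. If $x'\ne tv'$, moving $x'$ towards $tv'$ shows that the fiber slope is at least $1$. Otherwise the point is $\iota p$. Moving in the image of $\iota$ and using \eqref{iota} gives the same conclusion, unless $|p-n(v,1)|\le C$. In that exceptional case
\[
\|\iota p-a\|\le(c+c')C+\|w\|+\eta D/2+\|x\|\le\eta D,
\]
again for $D$ beyond a uniform bound.

Fix such a $D$. Since $|n|\le cD+1$, only finitely many ramps $u$ occur. Hence the functions $\tilde u$ have a common Lipschitz constant $\Lambda_0>0$, their supports lie within a common distance of $a$, and the numbers $\tilde u(x)$ have a common positive lower bound. Extend $\tilde u$ to $X$ by
\[
x_1\longmapsto\sup_{x_2\in\Sigma\times X'}\big(\tilde u(x_2)-\Lambda_0\|x_1-x_2\|\big)_+ .
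\]
All the stated properties persist. The functions $D^{-1}\tilde u(D\,\cdot)$ now give (b2) for $b$, provided $\Lambda$ is large enough.
\end{proof}

\section{Consequences and examples}\label{S5}

A \emph{limit mapping} of $F\colon X\to\R^m$ is a locally uniform limit of translates $F(x_k+\cdot)$ with $\|x_k\|\to\infty$. All members of $F+\mathscr F$ have the same limit mappings. In finite dimensions these contain every obstruction to restoring regularity.

\begin{corollary}[formula by limit mappings]\label{limit}
In Theorem~\ref{main} suppose that $\dim X<\infty$. Let $\mathcal L_\delta$ be the set of limit mappings $G$ of $F$ with $|G(0)-\bar y|<\delta$. Then
\[
\inf_{f\in\mathscr F}\reg(F+f)(\infty,\bar y)=\lim_{\delta\downarrow0}\ \sup_{G\in\mathcal L_\delta}\reg G(0).
\]
\end{corollary}

\begin{proof}
We show that the right side equals $1/\ecov F(\infty,\bar y)$. Translates of limit mappings are limit mappings, and $F(x_k+\cdot)\to G$ implies $\cov_rF(x_k)\to\cov_rG(0)$ for $r>0$.

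Let $\ecov F(\infty,\bar y)>\alpha>0$. For some $\delta$ and all small $r$, every limit mapping $G$ satisfies $\cov_rG\ge\alpha$ on $G^{-1}(\B_\delta(\bar y))$. Hence $\cov_0G\ge\alpha$ there, and \eqref{critloc} gives $\reg G(0)\le1/\alpha$ for $G\in\mathcal L_\delta$.

Conversely, suppose that $\reg G(0)<1/\alpha$ for all $G\in\mathcal L_\delta$. Then every limit mapping satisfies $\cov_0G>\alpha$ on $G^{-1}(\B_\delta(\bar y))$. Let $L$ be a Lipschitz constant of $F$. Lemma~\ref{climb} gives $\cov_rG(0)\ge\alpha$ whenever $|G(0)-\bar y|\le\delta/2$ and $Lr<\delta/2$. By the Arzel\`a--Ascoli theorem, $\ecov F(\infty,\bar y)\ge\alpha$.
\end{proof}

Proposition~\ref{unit} also has a global consequence.

\begin{theorem}[removal of additive errors]\label{global}
Assume \eqref{D}, and let $L>0$ and $0<\kappa<\kappa'$. There is $C>0$ with the following property. Suppose that $\eps>0$ and that $F\colon X\to\R^m$ satisfies
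\begin{align*}
|F(x)-F(x')|&\le L\|x-x'\|+\eps,\\
\dist\big(x,F^{-1}(\B_\eps(y))\big)&\le\kappa|y-F(x)|+\eps
\end{align*}
for all $x,x',y$. Then there is a $C$-Lipschitz mapping $G\colon X\to\R^m$ with $|G-F|\le C\eps$ and
\[
\dist\big(x,G^{-1}(y)\big)\le\kappa'|y-G(x)|\qquad\text{for all }x\in X,\ y\in\R^m .
\]
\end{theorem}

\begin{proof}
Fix $1/\kappa'<\alpha<\sigma<1/\kappa$, and then $\eps_0>0$ with
\[
(1-2\eps_0)/\kappa-(1+2\sqrt m)\eps_0\ge\sigma .
\]
Replacing $F$ by $tF(\cdot/t)$ multiplies $\eps$ by $t$, so we may assume that $\eps=\eps_0$. The functions $F^0_i(x):=\inf_{x'}(F_i(x')+L\|x-x'\|)$ define a $\sqrt mL$-Lipschitz mapping $F^0$ with $|F^0-F|\le\sqrt m\,\eps$. The second hypothesis, with $y=F(x)+(1-2\eps)\xi/\kappa$ and $|\xi|=1$, gives $\cov_1F^0\ge\sigma$ on $X$. By Proposition~\ref{unit}, the mapping $G:=F^0+P_{F^0}$ satisfies $\cov_0G\ge\alpha$ on $X$. Property (p1) and Proposition~\ref{slope} complete the proof.
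\end{proof}

A coarse quotient mapping between Banach spaces satisfies the two hypotheses for some $L,\kappa,\eps$; see \cite[Proposition~2.2 and Lemma~3.2]{Zhang}. So, under \eqref{D}, \emph{every coarse quotient mapping $X\to\R^m$ lies at bounded distance from a Lipschitz quotient mapping.}

In the following examples $X=\R^3$, $m=1$, $\bar y=0$ and $\mu(x):=(1+|x|^2)^{-1}$.

\begin{example}[smooth perturbations do not suffice]\label{ex1}
The function
\[
F(x):=\sqrt{x_1^2+\mu(x)^2}-\sqrt{x_2^2+\mu(x)^2}
\]
is analytic and Lipschitz. It differs from $F_0(x):=|x_1|-|x_2|$ by an element of $\mathscr F$. Since $\cov_0F_0\ge1$, we have $\ereg F(\infty,0)\le1$. However, no $C^1$ function $G\in F+\mathscr F$ is metrically regular at $(\infty,0)$.

Indeed, otherwise $|\nabla G|\ge2c>0$ on a set $\{|x|>R,\ |G|<4a\}$ with $a>0$. On that set there is a locally Lipschitz vector field $W$ with $|W|\le1$ and $\langle\nabla G,W\rangle\le-c$. For large $T$ the ball $\cB_{2a}((0,0,T))$ lies in the set, and $|G-F_0|<ca/4$ on this ball. Move the segment $\{(0,s,T)\mid|s|\le a\}$ by the flow of $W$ for time $a/2$. We obtain a path in the ball on which $G<-ca/4$. It must cross the plane $x_2=0$, where $G>-ca/4$, a contradiction.
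\end{example}

\begin{example}[the Lipschitz assumption is needed]\label{ex2}
Let $N:=1+x_2^2+x_3^2$ and $F(x):=N^4x_1^3-Nx_1$. With $\tau:=N^{3/2}x_1$ we have $F=N^{-1/2}(\tau^3-\tau)$. If $|F(x)|\le1$, then $|x_1|\le2N^{-4/3}$. Also, $F$ takes every real value on each line parallel to the first axis. Hence $\dist(x,F^{-1}(y))\le4N^{-4/3}$ when $|F(x)|,|y|\le1$, and so $\ereg F(\infty,0)=0$.

Let $f\in\mathscr F$, which we may assume Lipschitz on $\R^3$, and let $\alpha>0$. On $\Omega:=\{0\le\tau\le1\}$ the function $F+f$ is bounded and vanishes at infinity. By \eqref{ek} there are points of arbitrarily large norm at which $-(F+f)|_\Omega$ has ascending slope at most $\alpha$. Far out, such points are interior to $\Omega$, because $\partial F/\partial x_1$ equals $-N$ at $\tau=0$ and $2N$ at $\tau=1$. As $\alpha$ is arbitrary, $\reg(F+f)(\infty,0)=\infty$.
\end{example}

\begin{example}[single-valuedness is needed]\label{ex3}
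The mapping $F(x):=\{0\}\cup\{y\in\R\mid|y|\ge\mu(x)\}$ has closed graph and is Lipschitz for the Hausdorff distance. Clearly $\ereg F(\infty,0)=0$. Let $f\in\mathscr F$. For large $|x|$, the graph of $F+f$ coincides near $(x,f(x))$ with the graph of $f$. By \eqref{ek}, $f$ has arbitrarily small slope at points of arbitrarily large norm. Hence $\reg(F+f)(\infty,0)=\infty$.
\end{example}

\section{Conclusions}\label{S6}

For Lipschitz mappings $X\to\R^m$ satisfying \eqref{D}, the essential modulus decides whether a perturbation in $\mathscr F$ can restore metric regularity at infinity, and it is the infimum of the moduli that can be reached. In finite dimensions, by the theorem of Nguyen and Pham, its reciprocal is the supremum of the radii of regularity at infinity over the Lipschitz mappings in $F+\mathscr F$.

There is no parallel problem for strong metric regularity at infinity as defined in \cite{NP}, which requires at most one solution outside some ball. If $y_k\in F(x_k)$, $\|x_k\|\to\infty$ and $y_k\to\bar y$, then regularity gives $\dist(x_k,F^{-1}(\bar y))\to0$. So $F^{-1}(\bar y)$ is unbounded, and that requirement is never met.

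If $\dim X<m$, no limit mapping is open, and Proposition~\ref{easy} and the proof of Corollary~\ref{limit} show that all terms of \eqref{formula} are infinite. The cases $\dim X=m$ and $(\dim X,m)=(2,1)$ are not covered by our construction, nor are infinite-dimensional target spaces. We also do not know whether the infimum in \eqref{formula} is always attained.

\end{document}
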